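\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\nm}{\mathrel{|}\joinrel\sim}
\newcommand{\mods}[1]{\llbracket #1\rrbracket}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\TPL}{\mathsf{TPL}}
\newcommand{\PDL}{\mathsf{PDL}}
\newcommand{\PInc}{\mathsf{PInc}}
\newcommand{\dep}{\mathsf{dep}}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\flip}{\mathrm{flip}}
\newcommand{\Lit}{\mathrm{Lit}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Der}{\mathrm{Der}}
\newcommand{\coNP}{\mathsf{coNP}}
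\newcommand{\coNEXP}{\mathsf{coNEXP}}
\newcommand{\PiE}{\mathsf{coNEXP}^{\mathsf{NP}}}
\newcommand{\EXPSPACE}{\mathsf{EXPSPACE}}
\newcommand{\para}[1]{\par\medskip\noindent\textbf{#1.}}

\title{On the Complexity of Derivability in System~C and System~P for Propositional Dependence, Independence and Inclusion Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of deriving a conditional from a finite knowledge base in System~C and System~P, for propositional team logic with any combination of dependence, independence and inclusion atoms. Disjunction is the lax split disjunction, also in the rule (Or), and inclusion atoms may contain Boolean constants. System~C always has the complexity of monotonic entailment. System~P is $\coNP$-complete without inclusion atoms, $\PiE$-complete with inclusion atoms and at least one other kind, and $\EXPSPACE$-complete with inclusion atoms alone. In the last case, two conditionals suffice for hardness and can force derivations with doubly exponentially many steps.
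\end{abstract}

\section{Introduction}

An agent that reasons by default usually starts from a few conditionals $\alpha\nm\beta$, read as ``if $\alpha$, then normally $\beta$'', and has to find out what follows from them. Kraus, Lehmann and Magidor (KLM)~\cite{KLM} give two standard answers: what is derivable in \emph{System~C}, and what is derivable in \emph{System~P}, which adds reasoning by cases. Over classical propositional logic, Lehmann and Magidor~\cite{LM} proved that System~P is $\coNP$-complete, and so no harder than the logic beneath it. Eiter and Lukasiewicz~\cite{EL} classify many stronger forms of inference. Giordano et al.~\cite{GGOP} give tableau procedures for the KLM systems, with $\coNP$ bounds for those above System~C.

In team semantics, conditionals can speak about dependencies in a table of data. Sauerwald and Kontinen~\cite{SK} introduced KLM-style reasoning for dependence logic and inclusion logic. They observed that monotonic entailment satisfies System~P in inclusion logic, but not in dependence logic. Sauerwald, Meier and Kontinen~\cite{SMK} characterised the preferential models of dependence logic that satisfy System~P, and left inclusion logic for future work. The same authors then proved a representation theorem for System~C~\cite{KMS} and gave complexity bounds for entailment in a cumulative model~\cite{SKM}. The complexity results of~\cite{SMK,SKM} all take one model as input. To our knowledge, the cost of reasoning from a knowledge base, which is the problem of Lehmann and Magidor, has not been determined for these logics.

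\para{Contributions}
We solve this problem for both systems and all combinations of dependence, independence and inclusion atoms. We use lax semantics and allow $\top$ and $\bot$ in inclusion atoms, as in~\cite{Yang}. Table~\ref{tab} shows the classification. The results are as follows.
\begin{enumerate}
\item System~P for inclusion logic is $\EXPSPACE$-complete, although monotonic entailment is in $\coNEXP$. Hardness holds for one hard constraint $\alpha\nm\bot$ and one default. This is our main theorem.
\item Two such conditionals can force derivations with doubly exponentially many steps, even when all monotonic entailments are free. This bound is unconditional, and doubly exponentially many steps always suffice.
\item System~P is $\coNP$-complete without inclusion atoms. Adding dependence or independence atoms to inclusion logic brings the complexity \emph{down} to $\PiE$.
\item System~C has the complexity of monotonic entailment in all these logics.
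\end{enumerate}
The classical method, a search for a small preferential countermodel, fails for inclusion logic, since there may be no preferential countermodel at all (Example~\ref{ex}). We work instead with closure operators on the non-distributive lattice of union closed team properties. This lattice has triply exponentially many elements, so the upper bound also needs a structural result about derivations (Lemma~\ref{lem:rec}).

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Atoms} & \textbf{System C} (Thm.~\ref{thm:C}) & \textbf{System P} & \textbf{Result for P}\\
\midrule
none & $\coNP$ & $\coNP$ & \cite{LM}\\
$\dep$, $\ind$, or both & $\PiE$ & $\coNP$ & Thm.~\ref{thm:flat}\\
$\inc$ & $\coNEXP$ & $\EXPSPACE$ & Thm.~\ref{thm:main}\\
$\inc$ with $\dep$, $\ind$, or both & $\PiE$ & $\PiE$ & Thm.~\ref{thm:mixed}\\
\bottomrule
\end{tabular}
\caption{Derivability from finite knowledge bases. All entries are completeness results under polynomial-time many-one reductions.}
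\label{tab}
\end{table}

\section{Preliminaries}

\para{Team Logics}
Let $N$ be a finite non-empty set of variables, and let $V$ be the set of valuations $N\to\{0,1\}$. A \emph{team} is a subset of $V$. We use lower-case letters for teams and capitals for sets of teams. $\PL$-formulas are built from literals, $\bot$ and $\top$ with $\wedge$ and $\vee$. A team satisfies a literal if all its members do. Every team satisfies $\top$, only $\emptyset$ satisfies $\bot$, and $\wedge$ has its usual meaning. We have $t\models\varphi\vee\psi$ if $t=r\cup s$ for some teams $r\models\varphi$ and $s\models\psi$, which may overlap. There are three kinds of atoms.
\begin{itemize}
\item $\dep$: $t\models{=}(\vec p,q)$ if any $v,v'\in t$ that agree on $\vec p$ agree on $q$.
\item $\ind$: $t\models\vec q\perp_{\vec p}\vec r$ if for all $v,v'\in t$ that agree on $\vec p$, some $v''\in t$ agrees with $v$ on $\vec p\,\vec q$ and with $v'$ on $\vec r$.
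\item $\inc$: $t\models\vec p\subseteq\vec q$ if for each $v\in t$ there is $v'\in t$ with $v(\vec p)=v'(\vec q)$. Here the tuples have equal length and may contain $\top$ and $\bot$.
\end{itemize}
For $\Delta\subseteq\{\dep,\ind,\inc\}$, the logic $\PL(\Delta)$ extends $\PL$ by the atoms in $\Delta$. We put $\TPL=\PL(\emptyset)$, $\PDL=\PL(\dep)$ and $\PInc=\PL(\inc)$. The set of teams satisfying $\varphi$ is $\mods\varphi$, and $\varphi\models\psi$ means $\mods\varphi\subseteq\mods\psi$. A team satisfies a $\PL$-formula exactly when all its members do so classically. Note that ${=}(\vec p,q)$ is equivalent to $q\perp_{\vec p}q$.

\para{Families of Teams}
A \emph{family} is a set of teams that contains $\emptyset$. For families we write $\le$ for inclusion and $\wedge$ for intersection, and we put $A\vee B=\{a\cup b\mid a\in A,\ b\in B\}$. The family $\gen S$ consists of all unions of teams from $S$, including the empty union. The union closed families form a lattice $\mathbb U$ with meet $\wedge$ and join $\vee$.

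We use the following known facts. Recall that $\PiE$ is alternating exponential time with one universal phase followed by one existential phase.

\begin{proposition}\label{prop:known}
\leavevmode
\begin{enumerate}[(a)]
\item $\PDL$ defines exactly the downward closed families~\cite{YV}.
\item $\PInc$ defines exactly the members of $\mathbb U$~\cite{Yang}.
\item Model checking is in $\mathsf P$ for $\PInc$~\cite{HKMV}. It is in $\mathsf{NP}$ for every $\PL(\Delta)$, by guessing the splits.
\item Entailment for $\PDL$ is $\PiE$-complete~\cite{Han}.
\end{enumerate}
\end{proposition}

A non-empty team $t\in Y$ is \emph{irreducible} in $Y\in\mathbb U$ if it is not a union of proper subteams from $Y$. The irreducible teams generate $Y$. This gives the following standard property, called join-semidistributivity (see~\cite{AGT}).

\begin{lemma}\label{lem:sd}
If $A\vee H=B\vee H=Y$ in $\mathbb U$, then $(A\wedge B)\vee H=Y$.
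\end{lemma}
\begin{proof}
An irreducible team of $Y$ that is not in $H$ lies in both $A$ and $B$.
\end{proof}

\para{Circuits as Arguments}
Suppose that Boolean circuits over some \emph{base variables} are given. Add a variable for each gate, including gates for the constants $0$ and $1$. A $\PL$-formula $\theta$ of polynomial size states that all gate variables have the correct values. Its classical models correspond one-to-one to the valuations of the base variables. On teams satisfying $\theta$, we may therefore use outputs of circuits as arguments of inclusion atoms. We write $[P]$ for the truth value of a condition $P$ computed in this way.

For a base variable $q$, let $\flip(q)$ be the atom $\vec p\subseteq\vec p\,'$, where $\vec p$ lists the base variables and $\vec p\,'$ has $[\neg q]$ in place of $q$. It says that the team is closed under changing the value of $q$. For several variables, $\flip$ denotes the conjunction of these atoms.

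\section{Reasoning from Knowledge Bases}

\para{System C and System P}
System~C consists of the axiom $\varphi\nm\varphi$ (Ref) and the first four rules below. System~P adds the fifth.
\begin{gather*}
\frac{\varphi\equiv\psi\quad\varphi\nm\gamma}{\psi\nm\gamma}\ \text{(LLE)}\qquad
\frac{\varphi\models\psi\quad\gamma\nm\varphi}{\gamma\nm\psi}\ \text{(RW)}\qquad
\frac{\varphi\nm\psi\quad\varphi\wedge\psi\nm\gamma}{\varphi\nm\gamma}\ \text{(Cut)}\\[4pt]
\frac{\varphi\nm\psi\quad\varphi\nm\gamma}{\varphi\wedge\psi\nm\gamma}\ \text{(CM)}\qquad
\frac{\varphi\nm\gamma\quad\psi\nm\gamma}{\varphi\vee\psi\nm\gamma}\ \text{(Or)}
\end{gather*}
We need two derived rules of System~C~\cite{KLM}, whose derivations use no connective except $\wedge$. The rule (And) infers $\varphi\nm\psi\wedge\gamma$ from $\varphi\nm\psi$ and $\varphi\nm\gamma$. \emph{Reciprocity} says that $\varphi$ and $\psi$ have the same consequences if $\varphi\nm\psi$ and $\psi\nm\varphi$.

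A \emph{knowledge base} $K$ is a finite set of conditionals. A \emph{derivation} from $K$ is a sequence of conditionals, each of which is in $K$, is an axiom, or follows from earlier ones by a rule. The side conditions $\models$ and $\equiv$ are semantic and need no derivation. We write $\vdash_{\mathrm C}$ and $\vdash_{\mathrm P}$ for derivability. For $\mathrm S\in\{\mathrm C,\mathrm P\}$ and a logic $\mathsf L$, we study the following problem.
\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Problem:} & $\Der_{\mathrm S}(\mathsf L)$, derivability in System~S for $\mathsf L$\\
\midrule
\textbf{Input:} & A list $N$ of variables, a knowledge base $K$ and formulas $\varphi,\psi$ of $\mathsf L$ over $N$.\\
\textbf{Question:} & Does $K\vdash_{\mathrm S}\varphi\nm\psi$ hold in $\mathsf L$ over $N$?\\
\bottomrule
\end{tabular}
\end{center}

\para{Closure Operators}
System~P makes sense over any finite lattice, with $\wedge$, $\vee$ and $\models$ read as meet, join and $\le$. The rule (LLE) is then void. By Proposition~\ref{prop:known}(b), System~P for $\PInc$ is System~P over $\mathbb U$.

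\begin{definition}
A map $T$ from a finite lattice to itself is a \emph{convex closure} if, for all $A$ and $B$,
\begin{enumerate}[(T1)]
\item $A\le T(A)$, and $A\le B$ implies $T(A)\le T(B)$;
\item $T(T(A))=T(A)$;
\item $T(A)=T(B)$ implies $T(A\wedge B)=T(A)$.
\end{enumerate}
For any map $T$, we write $A\nm_T B$ if $A\le T(A\wedge B)$.
\end{definition}

On a power set, these are the closure operators of convex geometries~\cite{EJ}. Their connection with choice functions is due to Koshevoy~\cite{Kos}, and Marti~\cite{Mar} uses them as a semantics for conditionals. The next two lemmas adapt this idea to lattices. For related work beyond power sets, see~\cite{Dan} on choice functions and~\cite{DMSW} on cumulative reasoning.

\begin{lemma}\label{lem:sound}
Let $T$ satisfy (T1). Then $\nm_T$ satisfies (Ref), (RW) and (Or). Moreover:
\begin{enumerate}[(a)]
\item If (T2) holds at $A\wedge B\wedge C$, then $A\nm_TB$ and $A\wedge B\nm_TC$ imply $A\nm_TC$.
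\item If (T2) holds at $A\wedge B$ and $A\wedge C$, and (T3) holds for this pair, then $A\nm_TB$ and $A\nm_TC$ imply $A\wedge B\nm_TC$.
\end{enumerate}
In particular, $\nm_T$ satisfies System~P if $T$ is a convex closure.
\end{lemma}
\begin{proof}
The first three rules are immediate from (T1). In (a), we have
$A\le T(A\wedge B)\le T(T(A\wedge B\wedge C))=T(A\wedge B\wedge C)\le T(A\wedge C)$.
In (b), the premises and (T2) give $T(A\wedge B)=T(A)=T(A\wedge C)$. Hence $T(A\wedge B\wedge C)=T(A)\ge A\wedge B$.
\end{proof}

Call a derivation \emph{basic} if it uses only (Ref), (RW), (And), (Or) and (Cut), with (And) taken as a primitive rule. There is a least $B$ such that $Y\nm B$ has a basic derivation from $K$. We denote it by $c_K(Y)$. Clearly $c_K\le c_J$ for $J\subseteq K$, and the rules give
\begin{equation}\label{eq:c}
c_K(Y)\le Y,\qquad c_K(A\vee B)\le c_K(A)\vee c_K(B),\qquad c_K(Y)\le Z\le Y\ \Rightarrow\ c_K(Y)\le c_K(Z).
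\end{equation}
By the first two inequalities, there is a largest $Y$ with $c_K(Y)\le X$. We denote it by $T_K(X)$.

\begin{lemma}\label{lem:TK}
The map $T_K$ is a convex closure, and $K\vdash_{\mathrm P}A\nm B$ if and only if $A\le T_K(A\wedge B)$.
\end{lemma}
\begin{proof}
(T1) is clear. For (T2), let $Y=T_K(X)$ and $Y'=T_K(Y)$. Then $c_K(Y')\le Y\le Y'$, so $c_K(Y')\le c_K(Y)\le X$ and $Y'\le Y$. For (T3), if $T_K(A)=T_K(B)=Y$, then $c_K(Y)\le A\wedge B$.

Every $A\nm B$ in $K$ has $c_K(A)\le A\wedge B$. So $\nm_{T_K}$ contains $K$, and by Lemma~\ref{lem:sound} it contains everything derivable from $K$. Conversely, let $A\le Y=T_K(A\wedge B)$. Then $Y\nm A$ and $Y\nm B$ are derivable, and (CM) gives $A\nm B$.
\end{proof}

A \emph{preferential model} is a smooth strict partial order of states, each labelled by one team. It satisfies $\varphi\nm\psi$ if the minimal states satisfying $\varphi$ satisfy $\psi$~\cite{SMK}. System~P for $\PInc$ is incomplete for every class of such models.

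\begin{example}\label{ex}
Let $N=\{p\}$, and consider the teams $r=\{0\}$, $s=\{1\}$ and $t=\{0,1\}$. Let $K$ consist of $\top\nm(\bot\subseteq p)$ and $(\top\subseteq p)\nm p$. In a preferential model of $K$, a globally minimal state cannot have label $s$, by the first conditional, or label $t$, by the second. So the model satisfies $\top\nm\neg p$. Now let $T$ send $\gen s$ to $\gen{s,t}$, send $\gen{r,t}$ to $\gen{r,s}=\mods\top$, and fix the other five members of $\mathbb U$. This is a convex closure, $\nm_T$ contains $K$, and $T(\gen r)=\gen r$. Hence $\top\nm\neg p$ is not derivable from $K$.
\end{example}

\section{Complexity of System C}

Let $K=\{\alpha_i\nm\beta_i\mid1\le i\le k\}$, let $\varphi\nm\psi$ be the query, and put $\alpha_0=\beta_0=\varphi$. For $I\subseteq\{0,\dots,k\}$ let $\gamma_I=\bigwedge_{i\in I}(\alpha_i\wedge\beta_i)$. Two distinct classes $I,I'$ of a partition of $\{0,\dots,k\}$ are \emph{linked} if $\gamma_I\models\alpha_{i'}$ for some $i'\in I'$ and $\gamma_{I'}\models\alpha_i$ for some $i\in I$.

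\begin{lemma}\label{lem:partition}
We have $K\nvdash_{\mathrm C}\varphi\nm\psi$ if and only if some partition has no linked classes and satisfies $\gamma_I\not\models\psi$ for the class $I$ of $0$.
\end{lemma}
\begin{proof}
Start with singletons and merge linked classes for as long as possible. Throughout, $\alpha_j\nm\gamma_I$ is derivable for every class $I$ and $j\in I$. Indeed, this invariant and reciprocity give all antecedents in a class the same consequences. If $I$ and $I'$ are linked through $i$ and $i'$, then $\alpha_i\nm\alpha_{i'}$ and $\alpha_{i'}\nm\alpha_i$ are derivable. So all antecedents in $I\cup I'$ have the same consequences, and (And) restores the invariant. If the query is not derivable, the final partition is therefore as required.

Conversely, take such a partition. Say that a formula $\chi$ \emph{belongs} to a class $I$ if $\gamma_I\models\chi\models\alpha_i$ for some $i\in I$. No formula belongs to two classes, since they would be linked. Put $\chi^\circ=\gamma_I$ if $\chi$ belongs to $I$, and $\chi^\circ=\chi$ if it belongs to no class. Define $\chi\nm\xi$ by $\chi^\circ\models\xi$. This relation satisfies (Ref), (LLE) and (RW). If $\chi^\circ\models\xi$, then $\chi\wedge\xi$ belongs to the class of $\chi$ or is equivalent to $\chi$. Hence $(\chi\wedge\xi)^\circ\equiv\chi^\circ$, which gives (Cut) and (CM). Each $\alpha_i$ belongs to the class of $i$, so the relation contains $K$ and omits the query.
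\end{proof}

\begin{theorem}\label{thm:C}
Both $\Der_{\mathrm C}(\PL(\Delta))$ and entailment for $\PL(\Delta)$ are $\coNP$-complete for $\Delta=\emptyset$, $\coNEXP$-complete for $\Delta=\{\inc\}$, and $\PiE$-complete for all other $\Delta$.
\end{theorem}
\begin{proof}
Entailment for $\TPL$ is classical. For the other logics, we refute an entailment by guessing a team and using Proposition~\ref{prop:known}(c). We refute derivability by guessing a partition as in Lemma~\ref{lem:partition} and refuting polynomially many entailments. This gives the upper bounds.

For $K=\emptyset$, derivability is entailment. By Proposition~\ref{prop:known}(d), only the hardness of entailment for $\PInc$ remains. This is essentially known (compare~\cite{HKMV,Han}), and we include a short proof. Consider a CNF with exponentially many variables and clauses, given by a circuit that decides whether a literal occurs in a clause. Its unsatisfiability is $\coNEXP$-complete~\cite{PY}. Take base variables $\vec b$ for a literal, $\vec\jmath$ for a clause, and a flag $f$. Let $\vec h$ be the complement of the literal $\vec b$ if $f=1$, and $\vec b$ otherwise. Put
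\begin{align*}
\varphi&=\theta\wedge\flip(\vec\jmath,f)\wedge\bigl((\vec\jmath,1)\subseteq(\vec\jmath,[\vec b\text{ occurs in }\vec\jmath\,])\bigr),\\
\psi&=f\vee\bigl((1\subseteq f)\wedge((\vec h,f)\subseteq(\vec b,f))\bigr).
\end{align*}
The non-empty models of $\varphi$ correspond to the sets of literals that meet every clause. In a split of such a model for $\psi$, the right part contains all valuations with $f=0$. Its valuations with $f=1$ must then give a non-empty set of literals closed under complement. So the model satisfies $\psi$ exactly when it has a complementary pair of literals. Thus $\varphi\models\psi$ if and only if the CNF is unsatisfiable.
\end{proof}

By the representation theorems of~\cite{KMS}, for $\TPL$ and $\PDL$ this is also the complexity of truth in all cumulative models of a knowledge base.

\section{Complexity of System P for Inclusion Logic}

This section proves the two main results.

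\begin{theorem}\label{thm:main}
$\Der_{\mathrm P}(\PInc)$ is $\EXPSPACE$-complete. Hardness holds for knowledge bases of the form $\{\alpha\nm\bot,\ \gamma\nm\delta\}$.
\end{theorem}

\begin{theorem}\label{thm:length}
Every positive instance of $\Der_{\mathrm P}(\PInc)$ of size $n$ has a derivation with $2^{2^{O(n)}}$ steps. For every $n\ge1$, there is a positive instance with two conditionals and of size polynomial in $n$ for which every derivation has at least $2^{2^n-1}$ steps by (Cut) or (CM).
\end{theorem}

\para{Encoding a Quantified Formula}
Let $\Phi=\exists x_1\forall y_1\cdots\exists x_m\forall y_m\,\Phi_0$, where $m\ge1$ and $\Phi_0$ is a CNF. Let $\Lit$ be the set of all $4m$ literals and $\Cl$ the set of clauses. The \emph{items} are the literals, the clauses, one further item $z$, and a \emph{tag} $\ell^*$ for each literal $\ell$ of a universal variable. Suppose that the items are assigned pairwise disjoint non-empty subsets of $V$, called \emph{blocks}. We identify a set of items with the team that is the union of their blocks. Lemma~\ref{lem:define} will supply the blocks.

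Define the teams
\[
a=\Lit\cup\{z\},\qquad e=a\cup\Cl,\qquad d_\ell=\{\ell\}\cup\{C\in\Cl\mid\ell\text{ occurs in }C\}\quad(\ell\in\Lit).
\]
The \emph{positions} are the teams $p_{m+1}=e$ and, for $k=m,\dots,1$,
\[
q_\ell=p_{k+1}\cup\{\ell^*\}\quad(\ell\in\{y_k,\neg y_k\}),\qquad p_k=q_{y_k}\cup q_{\neg y_k}.
\]
For $k\le m$, the position $p_k$ has the \emph{moves} $x_k,\neg x_k$ and the \emph{successors} $q_{y_k},q_{\neg y_k}$. For $\ell\in\{y_k,\neg y_k\}$, the position $q_\ell$ has the single move $\ell$ and the single successor $p_{k+1}$. The positions are closed under union. The positions properly contained in $p$ are exactly those contained in a successor of $p$. Now put
\begin{gather*}
F=\gen a,\qquad D=\gen{d_\ell\mid\ell\in\Lit},\qquad E=\gen{p\mid p\text{ a position}},\\
U=F\vee E\vee\gen{p\setminus\{\ell\}\mid\ell\text{ a move of the position }p},\qquad W=D\vee U.
\end{gather*}
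The knowledge base is $K_\Phi=\{F\nm\{\emptyset\},\ U\nm E\}$, and the query is $W\nm D$.

We compare derivations with a game in which a move deletes a literal. Let $\mathcal A$ be an upward closed set of subsets of $\Lit$, and let $\Lambda\subseteq\Lit$. The position $e$ is \emph{$\mathcal A$-won with $\Lambda$} if $\Lambda\in\mathcal A$. Any other position is $\mathcal A$-won with $\Lambda$ if it has a move $\ell$ such that all its successors are $\mathcal A$-won with $\Lambda\setminus\{\ell\}$. Being won is monotone in $\Lambda$.

Let $\mathcal H$ consist of the sets of literals that meet every clause. A play from $p_1$ deletes one literal of each variable, and the remaining literals form an assignment. Hence $\Phi$ is true if and only if $p_1$ is $\mathcal H$-won with $\Lit$.

The idea of the reduction is as follows. A position $p$ can be replaced by $p\setminus\{\ell\}$, because the team $a$ restores it. Property (T3) then lets us drop both, provided that no remaining subteam of $p$ contains $\ell$. So dropping $p$ requires giving up $d_\ell$.

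\begin{lemma}\label{lem:true}
If $\Phi$ is true, then $K_\Phi\vdash_{\mathrm P}W\nm D$.
\end{lemma}
\begin{proof}
Let $T=T_{K_\Phi}$, and call $G\in\mathbb U$ \emph{sufficient} if $U\le T(G)$. By Lemma~\ref{lem:TK}, we have to show that $D$ is sufficient. Sufficiency is upward closed, and $E$ is sufficient. Further:
\begin{enumerate}[(S1)]
\item If $G\vee F$ is sufficient, so is $G$. This holds because $F\le T(\{\emptyset\})\le T(G)$.
\item If $G$ and $G'$ are sufficient and $G\vee U=G'\vee U$, then $G\wedge G'$ is sufficient. This follows from (T3), since $T(G)=T(G\vee U)=T(G')$.
\end{enumerate}
Let $G(\Lambda,p)$ consist of the teams in $\gen{d_\ell\mid\ell\in\Lambda}$ and the positions not contained in $p$. It is union closed, since each $d_\ell$ is contained in every position. We show by induction on $p$ that $G(\Lambda,p)$ is sufficient if $p$ is $\mathcal H$-won with $\Lambda$. This proves the lemma, as $G(\Lit,p_1)=D$.

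If $p=e$, then $e=a\cup\bigcup_{\ell\in\Lambda}d_\ell$. So $E\le G(\Lambda,e)\vee F$, and (S1) applies.

Otherwise, let $\ell$ be a winning move and $\Lambda'=\Lambda\setminus\{\ell\}$. The families $G(\Lambda',q)$ for the successors $q$ of $p$ are sufficient, and they have the same join with $U$. By (S2), their meet $G=G(\Lambda',p)\cup\{p\}$ is sufficient. Let
\[
G'=G(\Lambda',p)\vee\gen{p\setminus\{\ell\}}.
\]
Since $p=(p\setminus\{\ell\})\cup a$, we have $G\le G'\vee F$, so $G'$ is sufficient. Also $G\vee U=G'\vee U$, so $G\wedge G'$ is sufficient. A subteam of $p$ in $G'$ is a union of teams among $p\setminus\{\ell\}$ and the $d_{\ell'}$ with $\ell'\ne\ell$. None of these contains $\ell$, so $p\notin G'$. Therefore $G\wedge G'=G(\Lambda',p)\le G(\Lambda,p)$.
\end{proof}

For the converse we construct a closure operator. Fix an upward closed $\mathcal A$. For $G\le W$, let $\Lambda(G)$ be the set of literals that lie in some team of $G$ not containing $z$. Call $G\le W$ \emph{full} if it contains every position that is not $\mathcal A$-won with $\Lambda(G)$. Fullness is upward closed among the families below $W$. Define on $\mathbb U$
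\[
T_{\mathcal A}(G)=\begin{cases}
G\vee F&\text{if $G\le W$ and $G$ is not full},\\
G\vee U&\text{if $G\le W$ and $G$ is full},\\
G\vee W&\text{if }G\not\le W.
\end{cases}
\]
Call $G$ \emph{irregular} for $\mathcal A$ if $G\le W$ and $\Lambda(G)\in\mathcal H\setminus\mathcal A$, and \emph{regular} otherwise.

\begin{lemma}\label{lem:false}
The map $T_{\mathcal A}$ satisfies (T1). It satisfies (T2) at every regular family and (T3) for every pair of regular families. Its relation contains $K_\Phi$. If $p_1$ is not $\mathcal A$-won with $\Lit$, then its relation omits $W\nm D$.
\end{lemma}
\begin{proof}
Write $T=T_{\mathcal A}$. Property (T1) follows from $F\le U\le W$ and the upward closure of fullness. All non-empty teams of $U$ contain $z$. Hence $G$, $G\vee F$ and $G\vee U$ have the same teams without $z$, and the teams of $W$ without $z$ are those of $D$.

\emph{Claim 1. If $p\ne e$ is a position, $g\in W$ and $g\cup a=p$, then $g=p$ or $g=p\setminus\{\ell\}$ for a move $\ell$ of $p$.}

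The team $g$ contains all tags of $p$, and it is a union of generators of $W$ that lie inside $p$. If $p=q_\ell$, the only such generators containing $\ell^*$ are $p$ and $p\setminus\{\ell\}$. If $p=p_k$, then $g$ contains $y_k^*$ and $(\neg y_k)^*$. So $g$ includes $p\setminus\{\ell\}$ for a move $\ell$ of $p$, or it includes both $q_{y_k}\setminus\{y_k\}$ and $q_{\neg y_k}\setminus\{\neg y_k\}$. The union of the last two teams is $p$.

\emph{Claim 2. If $G\le W$ is regular and $G\vee F$ is full, then $G$ is full.}

Let $\Lambda=\Lambda(G)=\Lambda(G\vee F)$. Suppose that some position $p\notin G$ is not $\mathcal A$-won with $\Lambda$, and take $p$ minimal under inclusion. Since $p\in G\vee F$, there is $g\in G$ with $g\cup a=p$ and $g\ne p$.

Suppose that $p=e$. The generators of $W$ inside $e$ are $a$, $e$ and the $d_\ell$. If $z\in g$, then $a\subseteq g$ and so $g=e$. Thus $z\notin g$, and $g$ is a union of teams $d_\ell$ that contains all clauses. It follows that $\Lambda\in\mathcal H$, and by regularity $\Lambda\in\mathcal A$. So $e$ is won, a contradiction.

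Suppose that $p\ne e$. By Claim~1, $g=p\setminus\{\ell\}$ for a move $\ell$. It suffices to find $h\in G$ with $\ell\in h\subseteq p$, because then $p=g\cup h\in G$. If $\ell\in\Lambda$, then some $h\in G\wedge D$ contains $\ell$, and $h\subseteq e\subseteq p$. If $\ell\notin\Lambda$, then some successor $h$ of $p$ is not won with $\Lambda\setminus\{\ell\}=\Lambda$. It lies in $G$ by the minimality of $p$, and it contains all literals. This proves Claim~2.

By Claim~2, a regular $G$ and its image $T(G)$ fall under the same case of the definition. This gives (T2). Now let $G,G'$ be regular with $T(G)=T(G')$. They fall under the same case, so $G\vee H=G'\vee H$ for the corresponding $H\in\{F,U,W\}$. By Lemma~\ref{lem:sd}, $(G\wedge G')\vee H=T(G)$. For (T3), it remains to check that $G\wedge G'$ falls under this case too.
\begin{itemize}
\item If $H=F$, then $G\wedge G'$ is not full, because $G$ is not.
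\item If $H=U$, then $G$ and $G'$ have the same teams without $z$. So $\Lambda(G)=\Lambda(G')=\Lambda(G\wedge G')$, and $G\wedge G'$ is full.
\item If $H=W$, then $(G\wedge G')\vee W\not\le W$, so $G\wedge G'\not\le W$.
\end{itemize}
Finally, $F\le T(\{\emptyset\})$, and $U\le T(E)$ since $E$ is full. So $\nm_T$ contains $K_\Phi$. If $p_1$ is not won with $\Lit=\Lambda(D)$, then $D$ is not full. Hence $T(D)=D\vee F$, which does not contain $p_1$.
\end{proof}

\para{Defining the Families}
We apply the construction to formulas $\Phi$ of exponential size. Inclusion logic can still define the resulting families by short formulas.

\begin{lemma}\label{lem:define}
Let the items be coded by $n$-bit strings. Suppose that a fixed number of lists $(g_j)_{j\in\{0,1\}^n}$ of sets of items are given, each by a circuit that decides $b\in g_j$. There is one assignment of blocks for which we can compute in polynomial time, for each list, a $\PInc$-formula defining $\gen{g_j\mid j\in\{0,1\}^n}$.
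\end{lemma}
\begin{proof}
Take as base variables three $n$-tuples $\vec b,\vec\jmath,\vec b'$ and a flag $f$, and use one formula $\theta$ for all circuits. The block of a string $b$ consists of all models of $\theta$ with $\vec b=b$. The unions of blocks are exactly the models of $\theta\wedge\flip(\vec\jmath,\vec b',f)$.

For a given list, let $\vec h$ be $\vec b'$ if $f=1$ and $\vec b'\in g_{\vec\jmath}$, and let it be $\vec b$ otherwise. Put
\[
\chi=\bigl((\vec b,1)\subseteq(\vec b,[f=1\text{ and }\vec b\in g_{\vec\jmath}])\bigr)\wedge\flip(\vec b')\wedge(\vec h\subseteq\vec b).
\]
We claim that $\theta\wedge\flip(\vec\jmath,\vec b',f)\wedge(f\vee\chi)$ is the required formula. Let $t$ be a union of blocks, also viewed as a set of strings.

Suppose that $t\models f\vee\chi$. The part $t'$ that satisfies $\chi$ contains all valuations of $t$ with $f=0$. Let $b\in t$. By the first conjunct of $\chi$, the team $t'$ contains a valuation $(b,j,b',1)$ with $b\in g_j$. By the second, it contains $(b,j,b',1)$ for every $b'$. By the third, $g_j\subseteq t$. So $t$ is a union of sets $g_j$.

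Conversely, let $t$ be such a union. Let $t'$ consist of the valuations in $t$ with $f=0$ or $g_{\vec\jmath}\subseteq t$. Each $b\in t$ lies in some $g_j\subseteq t$, which gives the first conjunct of $\chi$ for $t'$. The second is clear. The third holds since all values of $\vec h$ on $t'$ lie in $t$, and all strings of $t$ are values of $\vec b$ on $t'$. The rest of $t$ satisfies $f$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:length}]
Every language in $\EXPSPACE$ is accepted by an alternating machine in exponential time~\cite{CKS}. For a given input, quantify the machine's choice bits in order, then quantify the cells of the Cook--Levin tableau existentially, and take the tableau clauses as the matrix. Dummy variables make the prefix strictly alternating. The resulting formula $\Phi$ has exponential size and is true exactly when the input is accepted. Since the tableau clauses are local, a circuit computable in polynomial time decides from binary indices whether a literal occurs in a clause.

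This circuit yields circuits for the lists of generators of $F,D,E,U,W$, padded with empty sets. Lemma~\ref{lem:define} turns $K_\Phi$ and $W\nm D$ into an instance of $\Der_{\mathrm P}(\PInc)$. If $\Phi$ is true, the instance is positive by Lemma~\ref{lem:true}. If $\Phi$ is false, take $\mathcal A=\mathcal H$. All families are then regular, so the instance is negative by Lemmas~\ref{lem:false} and~\ref{lem:sound}.

For Theorem~\ref{thm:length}, let $m=2^n$, and let $\Phi_0$ consist of the clauses $x_k\vee\neg x_k$ and $y_k\vee\neg y_k$ for $k\le m$. The instance is positive and of size polynomial in $n$. Fix a derivation. Let $\sigma$ be one of the $2^m$ sets that consist of one literal of each $y_k$. Obtain $\mathcal A_\sigma$ from $\mathcal H$ by removing the sets that include $\sigma$ and have exactly one literal of each variable. These are minimal members of $\mathcal H$, so $\mathcal A_\sigma$ is upward closed. The position $p_1$ is not $\mathcal A_\sigma$-won with $\Lit$, since the opponent can always choose the successor $q_\ell$ with $\ell\notin\sigma$.

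By Lemma~\ref{lem:false}, some step of the derivation has its premises in the relation of $T_{\mathcal A_\sigma}$ and its conclusion outside it. By Lemmas~\ref{lem:sound} and~\ref{lem:false}, this is a step by (Cut) or (CM), and one of the at most two families that Lemma~\ref{lem:sound} names for it is irregular for $\mathcal A_\sigma$. A family $G$ is irregular for at most one $\mathcal A_\sigma$, because $\Lambda(G)$ then determines $\sigma$. So there are at least $2^m/2$ such steps.
\end{proof}

\begin{remark}
Two conditionals are necessary, unless $\EXPSPACE=\coNEXP$. For $K=\{A\nm B\}$, put $T(X)=X\vee A$ if $A\wedge B\le X$, and $T(X)=X$ otherwise. By Lemma~\ref{lem:sd}, this is a convex closure. Its relation contains $K$, and $T\le T_K$, so $T=T_K$. Hence $\alpha\nm\beta$ derives $\varphi\nm\psi$ exactly when $\varphi\models\psi$, or both $\alpha\wedge\beta\models\varphi\wedge\psi$ and $\varphi\models(\varphi\wedge\psi)\vee\alpha$.
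\end{remark}

\para{A Recursion for Basic Derivations}
An arbitrary member of $\mathbb U$ does not fit into exponential space. For the upper bound, we show that derivations need only families with short descriptions.

For $J\subseteq K$, let $U_J$ be the join of the antecedents in $J$. Let $J|Y$ be the set of conditionals in $J$ whose antecedent is $\le Y$. For a team $s$ and a valuation $w\in s$, put
\[
M(w,s)=\{t\subseteq V\mid w\notin t\text{ or }t\not\subseteq s\}\in\mathbb U.
\]
For $A\in\mathbb U$, the union of the subteams of $s$ in $A$ lies in $A$. Therefore
\begin{equation}\label{eq:M}
s\notin A\quad\text{if and only if}\quad A\le M(w,s)\text{ for some }w\in s.
\end{equation}
When $s$ is fixed, we abbreviate $Y\wedge M(w,s)$ by $Y_w$.

\begin{lemma}\label{lem:facts}
Let $J\subseteq K$, let $A,Y\in\mathbb U$, and let $u,w\in s$.
\begin{enumerate}[(a)]
\item $c_J(Y)=c_{J|Y}(Y)$.
\item $Y=c_J(Y)\vee U_{J|Y}$.
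\item If $Y=A\vee Y_w$, then $Y_u\le A\vee(Y_u\wedge Y_w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In each rule of a basic derivation, the antecedents of the premises are $\le$ the antecedent of the conclusion.

(b) By Lemma~\ref{lem:sd}, the map $X\mapsto X\vee U_{J|Y}$ is a convex closure. Its relation contains $J|Y$, and so by (a) it contains $Y\nm c_J(Y)$. This gives $\le$, and $\ge$ is clear.

(c) Let $r\in Y_u\setminus Y_w$. Then $r\subseteq s$, and so $u\notin r$. Write $r=r_1\cup r_2$ with $r_1\in A$ and $r_2\in Y_w$. As $u\notin r_2$, we have $r_2\in Y_u$.
\end{proof}

\begin{lemma}\label{lem:rec}
Let $J\subseteq K$ and $s\in Y\in\mathbb U$. Then $s\notin c_J(Y)$ if and only if one of the following holds.
\begin{enumerate}[(R1)]
\item $s\notin c_{J'}(Y)$ for some $J'\subsetneq J$.
\item There are $(A\nm B)\in J$ and $u\in s$ with $B\le M(u,s)$ and $Y=A\vee Y_u$.
\item There are $u\in s$ and $J'\subsetneq J$ such that $Z=Y_u\vee U_{J'}$ satisfies $s\in Z\le Y$ and $s\notin c_{J'}(Z)$, and $r\notin c_J(Y)$ for all $r\in Y\setminus Z$.
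\item There are $u,w\in s$ such that $Y=Y_w\vee U_J$, the family $Z=Y_u\vee U_J$ differs from $Y$, and $r\notin c_J(Z)$ for all $r$ with $w\in r\subseteq s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $c=c_J$. Each condition implies $s\notin c(Y)$ by~\eqref{eq:c}. For (R1) this is clear. In (R2), $c(Y)\le B\vee Y_u\le M(u,s)$. In (R3), $c(Y)\le Z\le Y$, so $c(Y)\le c(Z)\le c_{J'}(Z)$. In (R4), $U_J\le Z\le Y$, so $Y=Z\vee Y_w$ and $c(Y)\le c(Z)\vee Y_w\le M(w,s)$.

Conversely, suppose that $s\notin c(Y)$ and that (R1) fails. Call $A\in\mathbb U$ a \emph{support} if, for some $w\in s$,
\[
c(A)\le M(w,s)\quad\text{and}\quad Y=A\vee Y_w.
\]
By~\eqref{eq:M}, $Y$ is a support. For every support $A$, Lemma~\ref{lem:facts}(a) gives $c_{J|A}(Y)\le c(A)\vee Y_w\le M(w,s)$. Since (R1) fails, $J|A=J$, that is, $U_J\le A$.

Choose a minimal support $A$, with witness $w$. Then $c(Y)\le Y_w$, and Lemma~\ref{lem:facts}(b) gives
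\[
Y=Y_w\vee U_J,\qquad A=c(A)\vee U_J.
\]

Suppose first that some $u\in s$ has $c(A)\le M(u,s)$ and $Z=Y_u\vee U_J\ne Y$. Then $U_J\le A\le Z$, so Lemma~\ref{lem:facts}(c) yields $Z=A\vee(Y_u\wedge Y_w)$. Hence $c(Z)\le c(A)\vee Y_w\le M(w,s)$, and (R4) holds.

We may now assume that, for every $u\in s$,
\begin{equation}\label{eq:free}
c(A)\le M(u,s)\quad\text{implies}\quad Y=Y_u\vee U_J=Y_u\vee A,\text{ and hence }c(Y)\le Y_u.
\end{equation}
It follows that $s\in A$. Otherwise $A\le M(u,s)$ for some $u$, and~\eqref{eq:free} gives $Y\le M(u,s)$, although $s\in Y$.

Since $s\notin c(A)$, there is a basic derivation from $J$ of some $A\nm B$ with $s\notin B$. Take a shortest one, over all such $B$. Choose $u\in s$ with $B\le M(u,s)$. Then~\eqref{eq:free} applies to $u$. The last step is not (Ref), since $s\in A$. It is not (RW) or (And), since a premise would then give a shorter derivation of the same kind. If $(A\nm B)\in J$, then (R2) holds. In the two remaining cases, we find a family $A_1$ with
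\begin{equation}\label{eq:A1}
A_1<A,\qquad c(A_1)\le M(u,s),\qquad s\in A_1\vee Y_u.
\end{equation}

\emph{The last step is (Cut).} Its premises are $A\nm C$ and $A_1\nm B$, where $A_1=A\wedge C$. As the derivation is shortest, $s\in C$ and $A_1\ne A$. So $s\in A_1$, and~\eqref{eq:A1} holds.

\emph{The last step is (Or).} Its premises are $A_1\nm B$ and $A_2\nm B$, where $A=A_1\vee A_2$. As the derivation is shortest, $A_1,A_2<A$. Suppose that $s\notin A_1\vee Y_u$. By~\eqref{eq:M}, $A_1\vee Y_u\le Y_v$ for some $v\in s$. Then $c(A_2)\le Y_u\le M(v,s)$. Also $Y=A_2\vee A_1\vee Y_u$ by~\eqref{eq:free}, so $Y=A_2\vee Y_v$. Thus $A_2$ is a support, contrary to the choice of $A$. So~\eqref{eq:A1} holds.

Put $Z=A_1\vee Y_u$ and $J'=J|Z$. Since $A_1$ is not a support, $Z<Y$. By~\eqref{eq:A1}, $c_{J'}(Z)=c(Z)\le Y_u$, so $s\notin c_{J'}(Z)$. Lemma~\ref{lem:facts}(b) now gives $Z=Y_u\vee U_{J'}$. By~\eqref{eq:free}, we have $J'\ne J$ and $c(Y)\le Y_u\le Z$. Hence (R3) holds.
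\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:length}]
Let the input have size $n$, so that $|V|\le2^n$. Put $X=\mods{\varphi\wedge\psi}$. By Lemma~\ref{lem:facts}(b), $T_K(X)$ has the form $X\vee U_J$. By Lemma~\ref{lem:TK}, the query is therefore derivable if and only if some family $Y=X\vee U_J$ with $J\subseteq K$ satisfies $\mods\varphi\le Y$ and $s\notin c_K(Y)$ for all $s\notin X$.

We decide $s\notin c_J(Y)$ by a recursive procedure with arguments $(J,Y,s)$. It accepts if $s\notin Y$. Otherwise it tries all instances of (R1)--(R4), each time checking the non-recursive conditions first.

\emph{Depth.} No call enlarges $J$ or $s$. In (R3), every $r\in Y\setminus Z$ is a proper subteam of $s$, because $Y_u\le Z$ and $s\in Z$. So every call decreases $|J|+|s|$, except for the call $(J,Z,s)$ in (R4). For fixed $J$ and $s$, let
\[
\mathrm{free}(Y)=\{v\in s\mid Y=Y_v\vee U_J\}.
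\]
In (R4) we have $u\notin\mathrm{free}(Y)$, while $u\in\mathrm{free}(Z)$ since $Y_u\le Z_u$. If $v\in\mathrm{free}(Y)$, then Lemma~\ref{lem:facts}(c) gives $Y_u\le U_J\vee(Y_u\wedge Y_v)\le U_J\vee Z_v$, so $v\in\mathrm{free}(Z)$. Thus an exceptional call strictly enlarges this set, and at most $|V|$ such calls occur in a row. The depth is at most
\[
d=(|K|+|V|+1)(|V|+1)=2^{O(n)}.
\]
In particular, the procedure terminates, and it is correct by Lemma~\ref{lem:rec}.

\emph{Space.} We never list a family. Each family on the stack is the one before it, say $Y$, or has the form $(Y\wedge M(u,s))\vee U_{J'}$. In the second case we store only $(u,s,J')$. To test whether a team $t$ belongs to this family, we try all splits $t=t_1\cup t_2$. We test $t_1\in M(u,s)$ directly, $t_2\in U_{J'}$ by model checking, and $t_1\in Y$ recursively. Membership in the first family is again model checking. This test has depth at most $d+1$ and stores a constant number of teams per level. Comparisons of families, and all quantifiers in (R1)--(R4), are handled by enumerating teams, valuations and subsets of $K$. The total space is polynomial in $n+|V|$.

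\emph{Length.} By the first paragraph of the proof of Lemma~\ref{lem:rec}, an accepting call $(J,Y,s)$ yields a derivation of some $Y\nm B$ with $s\notin B$. It uses the results of at most $2^{|V|}+1$ recursive calls and $O(2^{|V|})$ further steps. At the top level, (And) and (RW) combine at most $2^{|V|}$ such results into $Y\nm X$, and (RW) and (CM) give the query. Expanding (And) and inserting (LLE) costs a constant factor. The number of steps is $2^{O(|V|d)}=2^{2^{O(n)}}$.
\end{proof}

\section{Complexity of System P for the Other Logics}

\para{Without Inclusion Atoms}
Let $\varphi^f$ be the \emph{flattening} of $\varphi$, in which all dependence and independence atoms are replaced by $\top$. For $\PDL$-relations that come from preferential models, \cite[Thm.~20]{SMK} shows that System~P reduces reasoning to flattenings. The rules alone already have this effect.

\begin{theorem}\label{thm:flat}
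Let $\Delta\subseteq\{\dep,\ind\}$. Then $K\vdash_{\mathrm P}\varphi\nm\psi$ in $\PL(\Delta)$ if and only if $K^f\vdash_{\mathrm P}\varphi^f\nm\psi^f$ in classical logic. Hence $\Der_{\mathrm P}(\PL(\Delta))$ is $\coNP$-complete.
\end{theorem}
\begin{proof}
The atoms hold in all teams of size at most one. By induction, $\varphi\models\varphi^f$, and $\{v\}\models\varphi$ if and only if $v\models\varphi^f$. So flattening preserves entailment, and it turns a derivation into a classical one.

A classical derivation is also a derivation in $\PL(\Delta)$. For the converse, it therefore suffices to show that any $\varphi\nm\psi$ is interderivable with $\varphi^f\nm\psi^f$. The formula $\varphi^f$ is equivalent to the disjunction of $|V|$ copies of $\varphi$. So (Ref), (Or) and (LLE) give $\varphi^f\nm\varphi$. By reciprocity, $\varphi$ and $\varphi^f$ have the same consequences. With (RW), $\varphi\nm\psi$ now yields $\varphi^f\nm\psi^f$. In the other direction, apply (Cut) to $\varphi^f\nm\psi^f$ and $\varphi^f\wedge\psi^f\nm\varphi\wedge\psi$. With (RW), this gives $\varphi^f\nm\psi$, and so $\varphi\nm\psi$. The complexity follows from~\cite{LM}.
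\end{proof}

\para{Inclusion Atoms with Other Atoms}
In the remaining logics, the definable families form a Boolean algebra. This allows a criterion in the style of Adams~\cite{Adams}, which quantifies only over subsets of the knowledge base.

\begin{theorem}\label{thm:mixed}
Let $\{\inc\}\subsetneq\Delta$, and put $X=\mods{\varphi\wedge\psi}$. Then $K\vdash_{\mathrm P}\varphi\nm\psi$ in $\PL(\Delta)$ if and only if there is $J\subseteq K$ such that
\[
Y=\Bigl\langle X\cup\bigcup_{(\alpha\nm\beta)\in J}\mods\alpha\Bigr\rangle
\]
includes $\mods\varphi$, and every irreducible team of $Y$ lies in $X$ or in $\mods\alpha\setminus\mods\beta$ for some $(\alpha\nm\beta)\in J$. The problem $\Der_{\mathrm P}(\PL(\Delta))$ is $\PiE$-complete.
\end{theorem}
\begin{proof}
For $t\ne\emptyset$, the family $\{s\mid t\not\subseteq s\}$ is downward closed, and $\{\emptyset\}\cup\{s\mid s\not\subseteq t\}$ is union closed. Both are definable by Proposition~\ref{prop:known}. Their split disjunction contains every team except $t$. Taking conjunctions, we see that every family is definable.

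As $\gen A$ is the disjunction of $|V|$ copies of $A$, System~P derives $\gen A\nm A$. Given these conditionals, reciprocity gives all families between $A$ and $\gen A$ the same consequences. Since $A\cup B\le A\vee B\le\gen{A\cup B}$, the rule (Or) for $\vee$ is then equivalent to (Or) for $\cup$. So derivability from $K$ is derivability from $K^+=K\cup\{\gen A\nm A\mid A\text{ a family}\}$ in System~P over the Boolean lattice of all families. Let $T=T_{K^+}$ on this lattice.

Suppose that $J$ satisfies the criterion. The family $I$ consisting of $\emptyset$ and the irreducible teams of $Y$ has $T(I)=T(Y)$. If $t\in I\setminus X$, then $t\in\mods\alpha$ and $\mods{\alpha\wedge\beta}\le Y\setminus\{t\}$ for some conditional in $J$. So $T(Y\setminus\{t\})=T(Y)$. By (T3), the meet $I\wedge X$ of all these families also has closure $T(Y)$. Hence $\mods\varphi\le Y\le T(X)$, and the query is derivable.

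Conversely, suppose that the query is derivable. Call a family \emph{closed} if it is union closed and, for each $(\alpha\nm\beta)\in K$, it includes $\mods\alpha$ whenever it includes $\mods{\alpha\wedge\beta}$. Start from the family of all teams. Delete teams outside $X$ one at a time, for as long as this can be done through closed families. We obtain a chain $Y_0>\dots>Y_k$. Map each family to the least member of the chain above it. This is a convex closure, because two families mapped to $Y_i$ with $i<k$ both contain the team deleted from $Y_i$. Its relation contains $K^+$, so $\mods\varphi\le Y_k$.

Let $J$ consist of the conditionals in $K$ with $\mods\alpha\le Y_k$, and let $t\notin X$ be irreducible in $Y_k$. Then $Y_k\setminus\{t\}$ is union closed but not closed. So it includes $\mods{\alpha\wedge\beta}$ but not $\mods\alpha$ for some conditional in $K$. Since $Y_k$ is closed, this conditional is in $J$ and $t\in\mods\alpha\setminus\mods\beta$. As the irreducible teams generate $Y_k$, we get $Y_k=Y$, and the criterion holds.

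For membership in $\PiE$, fix $J$. Each of the statements ``$t\in Y$'', ``$t$ is a union of proper subteams from $Y$'' and ``$t\models\chi$'', for a formula $\chi$ of the input, can be verified nondeterministically in exponential time. Here we use that a union needs at most $|V|$ members. The criterion says that a Boolean combination of these statements holds for all $t$. A Boolean combination of existential statements has the form $\forall\exists$, and so does the disjunction of the resulting conditions over the exponentially many $J$.

For hardness, let $\varphi,\psi$ be $\PDL$-formulas over $\vec p$, and let $q$ be a new variable. Put
\[
\Gamma={=}(\vec p,q)\wedge\bigwedge_i\bigl((\vec p\,[\top/p_i]\subseteq\vec p)\wedge(\vec p\,[\bot/p_i]\subseteq\vec p)\bigr),
\]
and let $\varphi'=\Gamma\wedge(\neg q\vee(q\wedge\varphi))$ and $\psi'=\neg q\vee(q\wedge\psi)$. The non-empty models of $\Gamma$ are the graphs of the characteristic functions of teams over $\vec p$. Hence $\varphi'\models\psi'$ if and only if $\varphi\models\psi$. By the criterion, $\emptyset\vdash_{\mathrm P}\varphi'\nm\psi'$ if and only if $\mods{\varphi'}\le\gen{\mods{\varphi'\wedge\psi'}}$. The graphs are pairwise incomparable, so this is equivalent to $\varphi'\models\psi'$. Proposition~\ref{prop:known}(d) completes the proof.
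\end{proof}

\section{Conclusion}

We have classified derivability in System~C and System~P for all eight logics $\PL(\Delta)$. The rules of System~C never raise the complexity above that of the underlying logic. The rule (Or) lowers it to $\coNP$ for dependence and independence logic, and raises it to $\EXPSPACE$ for inclusion logic. By the space hierarchy theorem, System~P is thus strictly harder for inclusion logic than for dependence logic, although monotonic entailment for the former reduces to that for the latter.

Several questions remain. Our upper bounds for System~P with inclusion atoms rely on the expressive power that the constants $\top$ and $\bot$ provide, so the constant-free syntax needs a separate treatment, as does strict semantics. In view of Example~\ref{ex}, truth in all preferential models of a knowledge base that validate (Or) is a different problem for inclusion logic, and we have not determined its complexity. It would also be useful to know whether rational closure and its refinements can be based on convex closures over $\mathbb U$.

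\end{document}
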